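# Inequality Constraints from the Do-Calculus Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A Causal Bayesian Network (CBN) is defined by equalities among interventional distributions, with no reference to latent variables or counterfactuals. Its observational equalities are those of the nested Markov model, while inequality constraints are usually derived from stronger assumptions. We show, for finite-valued variables, that the do-calculus alone imposes inequalities on observational data, and that they can be arbitrarily complicated. On four variables, the identified effects of a strictly positive nested Markov distribution can contradict one another. On one fixed diagram with nine variables, every compact semialgebraic set is, for suitable domains, an affine section of the observational model. The section is the same for every model between CBNs and structural causal models. Deciding whether a probability table is consistent with the do-calculus on this diagram is $\exists\mathbb R$-complete. These last two results use tables with zeros, and the decision problem remains NP-hard for strictly positive tables. Finally, we give a graphical condition under which every strictly positive nested Markov distribution extends to a CBN in closed form. The condition is also necessary when every confounded variable has a private observed parent.

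## 1 Introduction

Causal conclusions rest on assumptions, so it matters which assumptions the data can refute. The *Pearl Causal Hierarchy* separates observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) statements, and a causal diagram can be read as a set of constraints at each layer [2]. At $\mathcal L_2$ this reading is the *Causal Bayesian Network* (CBN), whose inference rules are the *do-calculus* [14]. Yang and Bareinboim [21] place two further models, CBN2.25 and CBN2.5, between the CBN and the fully counterfactual model CTFBN. They regard a constraint as falsifiable when the distributions appearing in it can be sampled. This leaves open what each model implies for the data that are actually sampled, which are often observational only.

Two kinds of observational implication are known. The first consists of equalities: conditional independences and Verma constraints. They follow from the do-calculus [19], define the *nested Markov model* [8, 16], and exhaust the equalities implied by discrete latent-variable models [7].

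The second consists of inequalities, such as Bell's [4] and the instrumental inequality [15]. Their derivations appeal to something behind the interventional distributions. Kang and Tian [11], whose work is closest to ours, obtain inequalities among interventional distributions from a latent-variable representation and project them onto the available data. Henson, Lal and Pusey [9] show that some inequalities survive when latent variables are replaced by more general physical systems.

This suggests a division of labor, with equalities coming from $\mathcal L_2$ and inequalities from the models above it. If that were right, every nested Markov distribution would be the observational distribution of some CBN. Giving up counterfactuals would then buy a model that is simple to test. We show that both conclusions fail. Our contributions are as follows.

(1) **Inequalities at Layer 2:** Already on four variables, the do-calculus implies an inequality that a strictly positive nested Markov distribution violates (Thm. 1).

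(2) **Universality:** On one nine-variable diagram, with domains allowed to grow and zero probabilities permitted, the do-calculus cuts out every compact semialgebraic set (Thm. 2). In particular, it reproduces the observational model of every latent-variable diagram with finite observed domains. Compatibility is $\exists\mathbb R$-hard for *every* model that obeys the do-calculus and contains the structural causal models (Thm. 3).

(3) **Graphical Criterion:** If the diagram has no *collision* (Def. 5), every strictly positive nested Markov distribution extends to a CBN. A collision at a variable with a private parent makes this false (Thm. 4). We do not classify the remaining diagrams.

Several ingredients come from elsewhere. Our obstructions are failures of the marginal problem [20], and they resemble the monogamy relations of extended Wigner's friend scenarios [22]. The universal construction adapts two-prover zero-knowledge proofs [5] and one-time truth tables [10], and its conclusion is in the style of Mnëv's theorem [12]. Mean-zero perturbations appear in [7], and signed causal models in [3]. Satisfiability of causal formulas is known to be $\exists\mathbb R$-complete when polynomial constraints are part of the input [13]. Here the diagram is fixed and the input is only a probability table.

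**Notations.** Capital letters denote variables, small letters values, and bold letters sets. All observed domains $Val(V)$ are finite. $Pa(\mathbf S)$ is the set of parents of members of $\mathbf S$. A *sink* of $\mathbf S$ is a member with no child in $\mathbf S$. A set is *connected* if the bidirected edges inside it connect it. The maximal connected subsets of $\mathbf S$ are its *c-components*. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

**Definitions and Background.** A causal diagram $\mathcal G$ over $\mathbf V$ has directed and bidirected edges and no directed cycle. In a *structural causal model* (SCM) for $\mathcal G$, each variable is a function of its parents and of exogenous variables. The exogenous variables are mutually independent, and two observed variables may share one only if a bidirected edge joins them. The *c-factor* of $\mathbf S$ is $Q[\mathbf S](\mathbf v)=P(\mathbf s\mid do(\mathbf v\setminus\mathbf s))$ [19]. The c-factors list all interventional distributions, and $Q[\mathbf V]$ is the observational one. Proofs are in Appendix A.

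## 2 The Observational Content of Layer 2

We first define the models to be compared (Sec. 2.1). We then give a small inequality (Sec. 2.2) and the universal construction (Sec. 2.3).

### 2.1 Observational Models

It is convenient to write the $\mathcal L_2$ constraints without conditional probabilities.

**Definition 1** (C-Factor System). *A* system *for $\mathcal G$ is a family of real functions $Q[\mathbf S]$ on $Val(\mathbf V)$, for $\mathbf S\subseteq\mathbf V$, with $Q[\emptyset]=1$ and:*

*(i) [Exclusion] $Q[\mathbf S]$ depends only on the values of $\mathbf S\cup Pa(\mathbf S)$;*

*(ii) [Independence] $Q[\mathbf S]=\prod_{\mathbf T}Q[\mathbf T]$, over the c-components $\mathbf T$ of $\mathbf S$;*

*(iii) [Marginalization] $\sum_c Q[\mathbf S]=Q[\mathbf S\setminus C]$ for every sink $C$ of $\mathbf S$.*

*We write $\mathcal P_2(\mathcal G)$ for the set of all $Q[\mathbf V]$ that belong to nonnegative systems.*

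**Lemma 1** (Systems and the Do-Calculus). *(a) If interventional distributions obey the do-calculus wherever the conditional probabilities are defined, their c-factors form a nonnegative system. (b) Every strictly positive system defines a CBN.*

Our impossibility results hold for all nonnegative systems. Our existence results produce strictly positive systems or SCMs. Conventions about null events therefore do not affect them.

**Definition 2** (Nested Markov Model [8, 16]). *A set is* reachable *if it is obtained from $\mathbf V$ by repeatedly deleting a sink or passing to a c-component. A connected reachable set is* intrinsic. *The model $\mathcal P_{\rm nest}(\mathcal G)$ consists of all $Q[\mathbf V]$ from nonnegative families that are defined on the reachable sets and satisfy Def. 1 there.*

The intrinsic sets are the connected sets whose c-factors the identification algorithm computes from $P(\mathbf v)$. Let $\mathcal P_{\rm SCM}(\mathcal G)$ be the set of observational distributions of SCMs. Then

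$$\mathcal P_{\rm SCM}(\mathcal G)\subseteq\mathcal P_2(\mathcal G)\subseteq\mathcal P_{\rm nest}(\mathcal G).\tag{1}$$

The constraints of CBN2.25, CBN2.5 and CTFBN hold in every SCM and imply the do-calculus [21]. Their observational models thus lie between the first two sets.

**Definition 3** (Coherence). *$\mathcal G$ is* coherent *if, for all finite domains, every strictly positive member of $\mathcal P_{\rm nest}(\mathcal G)$ lies in $\mathcal P_2(\mathcal G)$.*

### 2.2 An Inequality on Four Variables

Let $\mathcal G_4$ be the cycle $W\to A\leftrightarrow C\leftrightarrow B\leftrightarrow W$, where $A,B,C$ share a domain.

**Theorem 1** (A Do-Calculus Inequality). *For every $P\in\mathcal P_2(\mathcal G_4)$ and every $w$ with $P(w)>0$,*

$$\sum_{a\ne b}P(a\mid w)P(b)\;\le\;P(A\ne C\mid w)+P(B\ne C).\tag{2}$$

*Some strictly positive binary distribution in $\mathcal P_{\rm nest}(\mathcal G_4)$ violates (2).*

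**Example 1** (Contradictory Identified Effects). Take $a,b,c\in\{\pm1\}$, $w\in\{0,1\}$ and

$$P(w,a,b,c)=\tfrac1{16}\big(1+\lambda\,w\,ac+\lambda(1-w)\,bc\big),\qquad\lambda=0.9.\tag{3}$$

This distribution satisfies all equality constraints of $\mathcal G_4$. Under $do(W=1)$, the identification formulas give probability $0.05$ to $A\ne C$, probability $0.275$ to $B\ne C$, and probability $0.5$ to $A\ne B$. No population has all three properties, since $A\ne B$ requires $A\ne C$ or $B\ne C$. ∎

### 2.3 A Universal Diagram

**Definition 4** (The Diagram $\mathcal G_9$). *The variables are $X,W,W',A,A',B,B',C,O$. The directed edges are $X\to C$, $W\to A$ and $W'\to A'$. Two variables share a bidirected edge exactly when they lie together in one of*

$$\{A,B,C,O\},\qquad\{A',B',C,O\},\qquad\{W,B,O\},\qquad\{W',B',O\}.$$

**Theorem 2** (Universality). *Let $K\subseteq[0,1]^d$ be compact and semialgebraic.*

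*(a) For suitable finite domains there is an injective affine map $z\mapsto P_z$ on $\mathbb R^d$ that sends $[0,1]^d$ into $\mathcal P_{\rm nest}(\mathcal G_9)$ and satisfies*

$$z\in K\iff P_z\in\mathcal P_{\rm SCM}(\mathcal G_9)\iff P_z\in\mathcal P_2(\mathcal G_9).$$

*(b) If $K\neq\emptyset$, there are finite domains, a distribution $P$, a number $\delta>0$ and $d$ events concerning $(A,B)$ with the following property. Among models inducing $P$, the vector of probabilities of these events under $do(W=1)$ ranges exactly over $\delta K$. This holds both for SCMs and for nonnegative systems.*

*The distributions in (a) and (b) are not strictly positive.*

The construction hides a random value $H$ as the sum of two shares, held by $A$ and $B$. It hides a second value $H'$ in $A'$ and $B'$. Observation shows both shares of a value only when that value is zero. Under $do(W=1,W'=1)$ all four shares appear, and the do-calculus makes $H$ and $H'$ independent. That experiment is never run, but two of its margins are identified. Together they force $O$ to report a prescribed function of $(H,H')$. The experiment thus plays the part of two independent latent variables.

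The set $\mathcal P_{\rm SCM}(\mathcal G)$ is always compact and semialgebraic, because exogenous domains of bounded size suffice [17, 23]. Thm. 2 therefore applies to it.

**Corollary 1** (Layer 2 Encodes Every Latent-Variable Model). *For every diagram $\mathcal G$ with finite domains, $\mathcal P_{\rm SCM}(\mathcal G)$ is affinely isomorphic to the intersection of $\mathcal P_2(\mathcal G_9)$, over suitable domains, with an affine subspace.*

**Theorem 3** (Complexity of Falsification). *Let the input be a full rational probability table in $\mathcal P_{\rm nest}(\mathcal G_9)$, with arbitrary finite domains. Let $\mathcal P$ be any model with $\mathcal P_{\rm SCM}(\mathcal G_9)\subseteq\mathcal P\subseteq\mathcal P_2(\mathcal G_9)$. Deciding membership in $\mathcal P$ is $\exists\mathbb R$-hard, and it is NP-hard on strictly positive tables. For $\mathcal P=\mathcal P_2(\mathcal G_9)$ the general problem is $\exists\mathbb R$-complete.*

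Descending the hierarchy from CTFBN to CBN therefore never makes exact observational testing tractable on this diagram, unless P = NP.

## 3 When the Equality Constraints Suffice

In $\mathcal G_4$, two identified c-factors describe the same variable $C$, and the c-factor of their union is not identified. We now show that every failure of coherence involves this pattern.

**Definition 5** (Collision, Private Parent). *A* collision *at $C$ is a pair of intrinsic sets that both have $C$ as a sink and whose union is not intrinsic. A* private parent *of $C$ is a variable whose only edge, of either kind, is a directed edge into $C$.*

A private parent can be a randomized encouragement, or an indicator of two populations that differ only in the mechanism of $C$.

Let $P$ be strictly positive and nested Markov, with identified c-factors $Q[\mathbf T]$. Define positive functions $\phi_{\mathbf T}$ on the intrinsic sets recursively by

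$$Q[\mathbf T]=\prod_{\text{intrinsic }\mathbf T'\subseteq\mathbf T}\phi_{\mathbf T'}.$$

Call $V\in\mathbf S$ *free in* $\mathbf S$ if it is not a sink of any intrinsic subset of $\mathbf S$.

**Theorem 4** (Collision Criterion). *(a) If $\mathcal G$ has no collision, it is coherent. Every strictly positive $P\in\mathcal P_{\rm nest}(\mathcal G)$ is the observational distribution of the CBN*

$$\widehat Q[\mathbf S]=\prod_{\text{intrinsic }\mathbf T\subseteq\mathbf S}\phi_{\mathbf T}\prod_{V\text{ free in }\mathbf S}\frac1{|Val(V)|}.\tag{4}$$

*(b) If $\mathcal G$ has a collision at a variable with a private parent, it is not coherent. Four values per variable suffice.*

Adding private parents neither creates nor removes collisions, by Lemma A.1. This gives two exact statements.

**Corollary 2** (Exact Forms of the Criterion). *A diagram is coherent, and stays so under every addition of private parents, if and only if it has no collision. If every variable with a bidirected edge already has a private parent, the diagram is coherent if and only if it has no collision.*

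**Example 2** (Small C-Components). A collision needs two incomparable sets with a common member, and a further variable that blocks the identification of their union. Diagrams whose c-components have at most three variables are therefore coherent, and $\mathcal G_4$ is a smallest incoherent diagram. In particular, neither the instrumental inequality nor Bell's inequality follows from the do-calculus on its own diagram. ∎

**Example 3** (Separating Markov Equivalent Diagrams). Replace $W\leftrightarrow B$ in $\mathcal G_4$ by $W\to B$. The independences, $W\perp C$ and $A\perp B\mid W$, are unchanged, and (3) is still nested Markov by Lemma A.3. Every connected set is now intrinsic, so (3) extends to a CBN. Given (3), the do-calculus rejects one diagram and accepts the other. ∎

**Example 4** (A Harmless Collision). Add $A\leftrightarrow B$ to $\mathcal G_4$. The sets $\{A,C\}$ and $\{B,C\}$ still collide. The only unidentified c-factors are $Q[A,B,C]$ and $Q[A,B]$. Setting the first to $Q[A,C]\,Q[B,C]/Q[C]$ and the second to its margin gives a positive system. So the private parent in Thm. 4(b) cannot simply be dropped. ∎

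## 4 Conclusions

The interventional layer has more observational content than the nested Markov model (Thm. 1). On one fixed diagram this content is semialgebraically universal (Thm. 2) and computationally hard (Thm. 3). On collision-free diagrams, the equalities are the whole content for strictly positive distributions (Thm. 4). Two questions remain open: which collisions are harmless without private parents, and whether exact universality holds for strictly positive tables.

# Appendices

## A Proofs

Conditions (i)–(iii) always refer to Def. 1. By repeated use of (iii), each $Q[\mathbf S]$ sums to one over $\mathbf s$. In a nonnegative system it is thus a distribution of $\mathbf S$ for each value of the other variables.

### A.1 Supporting Lemmas on C-Factors

*Proof of Lemma 1.* (a) Conditions (i) and (iii) are instances of Rule 3. For (ii), use induction on $|\mathbf S|$. Let $C$ be a sink of $\mathbf S$, let $\mathbf T$ be its c-component, and put $\mathbf R=\mathbf S\setminus\mathbf T$. By induction, $Q[\mathbf S\setminus C]=Q[\mathbf T\setminus C]\,Q[\mathbf R]$. Where this vanishes, so do $Q[\mathbf S]$ and $Q[\mathbf T]Q[\mathbf R]$.

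Elsewhere, Rule 2 gives $Q[\mathbf S]/Q[\mathbf S\setminus C]=Q[\mathbf T]/Q[\mathbf T\setminus C]$. The rule applies because, once the edges out of $\mathbf R$ are removed, a path in $\mathbf S$ from $C$ to $\mathbf R$ must leave $\mathbf T$ along a directed edge whose tail is conditioned on. Hence $Q[\mathbf S]=Q[\mathbf T]Q[\mathbf R]$.

(b) A CBN is defined by a semi-Markov factorization and two missing-link conditions [2; 21, Def. 23]. Fix an intervention and a topological order. Let $\mathbf T$ be the c-component of $V$ among the non-intervened variables up to $V$. By (ii) and (iii), the conditional distribution of $V$ given its predecessors is $Q[\mathbf T]/Q[\mathbf T\setminus V]$. By (i), it involves only $V$ and its augmented parents, which is the semi-Markov factorization. Further interventions outside $\mathbf T$ change neither $\mathbf T$ nor this ratio. That gives both missing-link conditions. □

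A *hull* of a connected set $\mathbf T$ is a connected set $\mathbf F\supseteq\mathbf T$ whose sinks all lie in $\mathbf T$. To *reduce* a set $\mathbf S\supseteq\mathbf T$ *toward* $\mathbf T$, alternately pass to the c-component containing $\mathbf T$ and delete a sink outside $\mathbf T$. The process ends at a hull of $\mathbf T$. In particular, reducing $\mathbf V$ produces an intrinsic hull. The next lemma is a form of the hedge criterion [18].

**Lemma A.1** (Hulls). *A connected set $\mathbf T$ is intrinsic if and only if it is its own only hull. In that case, reducing any $\mathbf S\supseteq\mathbf T$ toward $\mathbf T$ ends at $\mathbf T$.*

*Proof.* Let $\mathbf F$ be a hull of $\mathbf T$. In any superset of $\mathbf F$, no member of $\mathbf F\setminus\mathbf T$ is a sink, and $\mathbf F$ lies in one c-component. So every sequence of steps from $\mathbf V$ that retains $\mathbf T$ retains $\mathbf F$. If $\mathbf T$ is intrinsic, this forces $\mathbf F=\mathbf T$. The other claims hold because reduction ends at a hull. □

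**Lemma A.2** (Uniqueness and Domination). *(a) Suppose two real families satisfy Def. 1 on the reachable sets and have the same strictly positive $Q[\mathbf V]$. Then they agree, and are strictly positive, on all reachable sets. (b) In a nonnegative system, $Q[\mathbf S]\le Q[\mathbf T]$ pointwise whenever $\mathbf T\subseteq\mathbf S$ is intrinsic.*

*Proof.* (a) Both properties survive the deletion of a sink. Let $\mathbf T$ be a c-component of a reachable $\mathbf S$, and let $\mathbf S_k$ be the initial segments of $\mathbf S$ in a topological order. When the $k$-th variable lies in $\mathbf T$, (ii) gives

$$Q[\mathbf S_k]/Q[\mathbf S_{k-1}]=Q[\mathbf T\cap\mathbf S_k]/Q[\mathbf T\cap\mathbf S_{k-1}].$$

The product of these ratios is $Q[\mathbf T]$, which is therefore positive and determined by $Q[\mathbf S]$.

(b) Reduce $\mathbf S$ toward $\mathbf T$. Each step sums out a variable or drops factors that are at most one. □

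**Lemma A.3** (Signed Systems). *Let $u_V$ be a positive distribution on each $Val(V)$. Let $\mathbf T_1,\dots,\mathbf T_r$ be connected sets with a common member. Suppose each $f_k$ depends only on $\mathbf T_k\cup Pa(\mathbf T_k)$ and has zero $u_V$-mean in each sink $V$ of $\mathbf T_k$. Then*

$$Q[\mathbf S]=\Big(1+\sum_{k:\,\mathbf T_k\subseteq\mathbf S}f_k\Big)\prod_{V\in\mathbf S}u_V$$

*is a system. If $Q[\mathbf V]>0$, then $Q[\mathbf V]$ is nested Markov.*

*Proof.* Condition (i) is immediate. Condition (ii) holds because all $\mathbf T_k\subseteq\mathbf S$ lie in the same c-component. For (iii), let $C$ be a sink of $\mathbf S$ and let $\mathbf T_k\subseteq\mathbf S$. If $C\in\mathbf T_k$, summing over $c$ removes $f_k$. Otherwise $f_k$ does not depend on $c$. The last claim follows from Lemma A.2(a). □

### A.2 Supporting Lemmas for the Universal Diagram

Let $\mathbb F$ be the field of prime order $p$. Call $g:\mathbb F^2\to\mathbb F$ *admissible* if the value $g(h,h')$ determines whether $h=0$ and whether $h'=0$.

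Fix an admissible $g$ and a law $\nu$ on $\mathbb F^2$. Draw the following independently:

- $(H,H')$ from $\nu$;
- $a,a'$ uniformly from $\mathbb F$;
- $m,m'$ uniformly from the $p^3$ affine functions $\mathbb F^2\to\mathbb F$;
- $X=(s,i,j)$ uniformly from $\{0,1\}\times\mathbb F^2$.

Define a model $\mathcal M_\nu$ by

$$W\leftarrow\mathbf 1[H=0],\qquad B\leftarrow H-a,\qquad A\leftarrow\begin{cases}(a,m)&\text{if }W=1,\\ \bot&\text{if }W=0,\end{cases}$$

the same equations for $W',B',A'$ with primed symbols, and

$$C\leftarrow(m+m')(i,j)+s\,g(a+i,\,a'+j),$$

$$O=(O_1,O_2)\leftarrow\big(g(H,H'),\ (m+m')(H-a,\,H'-a')\big).$$

If $\nu$ is a product law, then $\mathcal M_\nu$ is an SCM for $\mathcal G_9$. Indeed, the exogenous variables $(a,m)$, $(a',m')$, $H$ and $H'$ feed the four sets of Def. 4.

**Lemma A.4** (Hiding). *The observational distribution of $\mathcal M_\nu$ depends only on the law $\pi$ of $g(H,H')$. Denoted $P_\pi$, it is an injective linear function of $\pi$.*

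*Proof.* It suffices to show that the observational law given $(H,H')=(h,h')$ depends only on $\gamma=g(h,h')$. The value $\gamma$ determines $W$, $W'$ and $O_1$. If $h=h'=0$, it determines $(h,h')$ as well.

Otherwise, $(B,B')$ is uniform and independent of $(X,m,m')$. The variable $A$ is $\bot$ or $(-B,m)$ according to $W$, and likewise $A'$. At least one of $m,m'$ is not shown. So $m+m'$ is a uniform affine function independent of $(X,A,A',B,B')$, and its values at two distinct points are independent and uniform.

Hence $O_2$ is uniform. Moreover, $C=O_2+s\gamma$ if $(i,j)=(B,B')$, and otherwise $C$ is uniform and independent of the rest. Only $\gamma$ enters this description. Injectivity holds because $O_1$ has law $\pi$. □

**Lemma A.5** (No Equality Is Violated). *If $W$ and $W'$ are independent under $P_\pi$, then $P_\pi\in\mathcal P_{\rm nest}(\mathcal G_9)$.*

*Proof.* Choose any $\nu$ inducing $\pi$, and let $Q_\nu$ be the c-factors of $\mathcal M_\nu$. They satisfy (i) and (iii), which involve only directed edges. If $O\in\mathbf S$, then $\mathbf S\setminus X$ is connected, and (ii) holds because $X$ is drawn independently.

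Now let $\mathbf S$ be reachable with $O\notin\mathbf S$. If $A,B\in\mathbf S$, then $W\in\mathbf S$, because $\{W,A,B\}$ is a hull of $\{A,B\}$. So under $do(\mathbf v\setminus\mathbf s)$, the outputs show both $a$ and $B$ only when $H=0$. Either one alone is uniform. The same holds on the primed side.

Given $X$, the variable $C$ is a function of the outputs if both $(a,m)$ and $(a',m')$ are shown. Otherwise it is uniform and independent of the other outputs. Thus $Q_\nu[\mathbf S]$ depends on $\nu$ only through the law of $(\mathbf 1[H=0],\mathbf 1[H'=0])$. That law is unchanged when $\nu$ is replaced by the product of its margins, which gives an SCM for $\mathcal G_9$. Applying this to $\mathbf S$ and to its c-components proves (ii). □

**Lemma A.6** (Extraction). *Suppose $P_\pi(W=W'=1)>0$ and $P_\pi=Q[\mathbf V]$ for a nonnegative system. Then $\pi$ is the law of $g$ under a product law $\mu\otimes\mu'$. Here $\mu$ is the law of $a+B$ under $do(W=1)$, where $a$ is the first entry of $A$.*

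*Proof.* Let $\mathbf N=\{A,A',B,B',C,O\}$. Let $Q_x$ be the distribution $Q[\mathbf N]$ at $W=W'=1$ and $X=x=(s,i,j)$. Every member of $\mathbf N$ is a sink, so the margins of $Q_x$ are the corresponding c-factors. We use four facts.

1. The set $\{W,W',X,A,A',C\}$ is obtained from $\mathbf V$ by deleting sinks. Its c-components are $\{W\}$, $\{W'\}$, $\{X\}$ and $\{A,A',C\}$. So $(A,A',C)$ has law $P_\pi(\cdot\mid W=W'=1,x)$ under $Q_x$.
2. By the same argument for $\{X,B,B',C,O\}$, the tuple $(B,B',C,O)$ has law $P_\pi(\cdot\mid x)$ under $Q_x$.
3. By (i), the margin $Q_*$ of $Q_x$ on $\mathbf N\setminus C$ does not depend on $x$.
4. By (ii), $(A,B)$ and $(A',B')$ are independent under $Q_*$.

By Fact 1, $Q_x$-almost surely $A=(a,m)$ and $A'=(a',m')$ differ from $\bot$, and

$$C=(m+m')(i,j)+s\,g(a+i,a'+j).\tag{5}$$

By Fact 2, $Q_x$-almost surely

$$(B,B')=(i,j)\ \Longrightarrow\ C=O_2+s\,O_1.\tag{6}$$

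Let $E_x$ be the event that $A,A'\neq\bot$ and that, if $(B,B')=(i,j)$, the two expressions for $C$ agree. It has $Q_x$-probability one and does not involve $C$. By Fact 3, all the events $E_x$ therefore hold simultaneously, $Q_*$-almost surely.

Take $(i,j)=(B,B')$, and subtract the equation for $s=0$ from the one for $s=1$. This gives

$$O_1=g(a+B,\ a'+B').$$

The two arguments are independent by Fact 4, and $O_1$ has law $\pi$ by Fact 2. □

It remains to show that a function of two independent variables can express arbitrary polynomial constraints. A *program* is a finite set of equations in unknowns $y_1,\dots,y_n\in[0,1]$. Each equation has the form $y_i+y_j=y_k$, $y_iy_j=y_k$, or $y_i=b$ with a constant $b\in[0,1]$.

**Lemma A.7** (Normal Form). *(a) Every compact semialgebraic $K\subseteq[0,1]^d$ is the projection of the solution set of a program onto its first $d$ coordinates. (b) Solvability of programs with rational constants is $\exists\mathbb R$-hard.*

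*Proof.* (a) A closed semialgebraic set can be written as $\bigcup_\alpha\bigcap_\beta\{f_{\alpha\beta}\ge0\}$ with finitely many polynomials [6, Thm. 2.7.2]. After scaling, $f_{\alpha\beta}=f^+_{\alpha\beta}-f^-_{\alpha\beta}$, where each part has nonnegative coefficients of sum at most one. A program can compute such polynomials without leaving $[0,1]$. Introduce unknowns $t_\alpha$ and $r_{\alpha\beta}$, and impose

$$\sum_\alpha t_\alpha=1,\qquad t_\alpha f^+_{\alpha\beta}=t_\alpha f^-_{\alpha\beta}+r_{\alpha\beta}.$$

These equations are solvable exactly over $K$.

(b) Solvability of equations $x=1$, $x+x'=x''$ and $xx'=1$ in unknowns ranging over $[1/2,2]$ is $\exists\mathbb R$-complete [1]. Substitute $y=x/2$, and enforce $y\ge1/4$ with a slack unknown. □

**Lemma A.8** (Encoding). *For every program there are a prime $p$, an admissible $g$, a law $\pi$ on the range of $g$, a number $\delta>0$, and elements $[1],\dots,[n]$ of $\mathbb F$ such that:*

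*(a) only $\pi$ depends on the constants of the program, and it does so affinely and injectively;*

*(b) $W$ and $W'$ are independent fair bits under $P_\pi$;*

*(c) $g$ has law $\pi$ under $\mu\otimes\mu'$ if and only if $\mu=\mu'=\mu_y$ for a solution $y$, where $\mu_y$ is a law with $\mu_y([i])=\delta y_i$.*

*For rational constants, the table $P_\pi$ is computable in polynomial time.*

*Proof.* We may assume that no two product equations use the same ordered pair $(i,j)$. A repetition can be replaced by an equality of the two results, written as the addition of an unknown fixed to zero. For each $i$, also add a formal *copy equation* $y_i=y_i'$.

Use distinct nonzero symbols $[i]$ and $[\bar i]$ for each unknown, and $[e]$ for each equation, including the copy equations. Let $N$ be $n$ plus the number of equations, and put $\delta=1/(2N)$. Partition $\mathbb F$ into *types*, each with a nominal mass:

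- $\{0\}$, with mass $1/2$;
- each $\{[i],[\bar i]\}$ and each $\{[e]\}$, with mass $\delta$;
- the unused elements, with mass $0$.

Let $\mu_y$ be the law with these masses and $\mu_y([i])=\delta y_i$. Now partition $\mathbb F^2$ into cells as follows.

| Source | Cell | Mass under $\pi$ |
|---|---|---|
| type $t$ | $\{0\}\times t$, and likewise $t\times\{0\}$ | half the nominal mass of $t$ |
| $e:\ y_i=y_i'$ | $\{([\bar i],[e]),\,([e],[i])\}$ | $\delta^2$ |
| $e:\ y_i+y_j=y_k$ | $\{([i],[e]),\,([e],[j]),\,([\bar k],[e])\}$ | $\delta^2$ |
| $e:\ y_iy_j=y_k$ | $\{([i],[j]),\,([\bar k],[e])\}$ | $\delta^2$ |
| $e:\ y_i=b$ | $\{([i],[e])\}$ | $\delta^2b$ |
| remainder | all other pairs | the remaining mass |

The cells in the first row have total mass $3/4$. The equation cells have total mass at most $N\delta^2\le1/4$. So $\pi$ is a probability vector. Choose a prime $p=O(N)$ larger than the numbers of symbols and of cells, and let $g$ give each cell its own label. Then $g$ is admissible, and (a) and (b) hold.

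For (c), suppose $\mu\otimes\mu'$ has the prescribed cell masses. Summing the first row over $t$ gives $\mu(0)=\mu'(0)=1/2$. Every type then has its nominal mass under both laws. Put $y_i=\mu([i])/\delta$ and $y_i'=\mu'([i])/\delta$, which lie in $[0,1]$. After division by $\delta^2$, the next four rows read

$$1-y_i+y_i'=1,\qquad y_i+y_j'+1-y_k=1,\qquad y_iy_j'+1-y_k=1,\qquad y_i=b.$$

So $y=y'$, and $y$ solves the program. The same computation proves the converse.

All domains in $\mathcal M_\nu$, observed and exogenous, have size polynomial in $p$. Placing the mass of each cell on one of its pairs gives a law $\nu$ inducing $\pi$. The table $P_\pi$ can then be computed by enumeration. □

### A.3 Proofs for Main Theorems

**Proof of Theorem 1.** Consider the distribution $Q[A,B,C]$ at $W=w$. All three variables are sinks, so its two-way margins are $Q[A,C]$, $Q[B,C]$ and $Q[A]Q[B]$.

Deleting $B$ from $\mathbf V$ leaves the c-components $\{W\}$ and $\{A,C\}$. Hence $Q[A,C]=P(a,c\mid w)$ and $Q[A]=P(a\mid w)$. Deleting $A$ and then $W$ gives $Q[B,C]=P(b,c)$ and $Q[B]=P(b)$. The union bound for $\{A\ne B\}\subseteq\{A\ne C\}\cup\{B\ne C\}$ now yields (2).

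The distribution (3) is nested Markov by Lemma A.3, applied with uniform $u$ and the pairs

$$(\{A,C\},\ \lambda wac),\qquad(\{B,C\},\ \lambda bc/2),\qquad(\{W,B,C\},\ \lambda(\tfrac12-w)bc).$$

At $w=1$, inequality (2) reads $\frac12\le\frac{1-\lambda}2+\frac{1-\lambda/2}2$. This fails for $2/3<\lambda<1$. □

**Proof of Theorem 2.** (a) Take the program of Lemma A.7(a) and add the equations $y_i=z_i$ for $i\le d$. Lemma A.8 gives $\pi_z$, and we put $P_z=P_{\pi_z}$, extended affinely to $\mathbb R^d$. The map is injective by Lemmas A.4 and A.8(a). It sends the cube into $\mathcal P_{\rm nest}$ by Lemmas A.5 and A.8(b).

If $z\in K$, there is a solution $y$, and $\mathcal M_{\mu_y\otimes\mu_y}$ is an SCM inducing $P_z$. By (1), this implies $P_z\in\mathcal P_2$.

Conversely, let $P_z\in\mathcal P_2$. Its margin $\pi_z$ is then a probability vector. By Lemma A.6, it is the law of $g$ under a product law. The computation in Lemma A.8(c), which is valid for all real constants, gives a solution whose first $d$ coordinates are $z$. So $z\in K$.

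(b) Use the program without the added equations, and let $P=P_\pi$. Take the events $\{a+B=[i]\}$ for $i\le d$. By Lemmas A.6 and A.8(c), their probabilities under $do(W=1)$ form a point of $\delta K$ in every nonnegative system inducing $P$. The SCMs $\mathcal M_{\mu_y\otimes\mu_y}$ all induce $P$ and attain every such point. □

**Proof of Theorem 3.** Map a program with rational constants to its table $P_\pi$, which is nested Markov. If the program is solvable, then $P_\pi\in\mathcal P_{\rm SCM}$. If not, then $P_\pi\notin\mathcal P_2$. Lemma A.7(b) gives $\exists\mathbb R$-hardness for every intermediate model. For a fixed diagram, Def. 1 consists of polynomially many equations of bounded degree. So membership in $\mathcal P_2$ lies in $\exists\mathbb R$.

For positive tables, reduce from the NP-complete problem of positive one-in-three satisfiability. Write a program expressing $y_i^2=y_i$ for each variable and $y_i+y_j+y_k=1$ for each clause. Modify $\mathcal M_\nu$ by replacing each of the six childless variables, independently with probability $\eta>0$, by a uniform value. The resulting table is strictly positive. It is nested Markov, since this noise preserves (i)–(iii). It comes from an SCM when the instance is satisfiable.

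Suppose the table lies in $\mathcal P_2$, and repeat the proof of Lemma A.6, reading a share as $0$ when its variable is $\bot$. Now (5) fails with probability at most $3\eta$, and (6) with probability at most $4\eta$. There are $2p^2$ events $E_x$, and the law of $O_1$ is within $\eta$ of $\pi$ in total variation. So under some product law, $g$ has a law within $\zeta=15p^2\eta$ of $\pi$.

In the proof of Lemma A.8(c), every type then has its nominal mass up to $O(\zeta)$. Every equation holds up to $O(\zeta/\delta^2)$, with absolute constants. Take $\eta$ to be a small enough constant multiple of $\delta^2/p^2$. Then each $y_i$ is within $1/10$ of $\{0,1\}$, and each clause sum is within $1/10$ of one. Rounding gives a satisfying assignment. □

**Proof of Theorem 4.** (a) The c-factors $Q[\mathbf T]$ are positive by Lemma A.2(a), so $\widehat Q>0$. Each $\phi_{\mathbf T}$ depends only on $\mathbf T\cup Pa(\mathbf T)$, which gives (i). Each intrinsic subset of $\mathbf S$ lies in one c-component of $\mathbf S$, which gives (ii). Every variable $V$ is a sink of an intrinsic hull of $\{V\}$, so none is free in $\mathbf V$. Hence $\widehat Q[\mathbf V]=P$.

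For (iii), let $C$ be a sink of $\mathbf S$. It is then a sink of every subset containing it. Any other variable $V$ is free in $\mathbf S$ exactly when it is free in $\mathbf S\setminus C$. Indeed, if $V$ is a sink of an intrinsic $\mathbf T\subseteq\mathbf S$ containing $C$, it is a sink of its c-component in $\mathbf T\setminus C$, which is intrinsic too.

If no intrinsic subset of $\mathbf S$ contains $C$, then $\widehat Q[\mathbf S]/\widehat Q[\mathbf S\setminus C]=1/|Val(C)|$. Otherwise, let $\mathbf M$ be the union of all such subsets. It is intrinsic because there is no collision. The c-components of $\mathbf M\setminus C$ are intrinsic as well, so

$$\frac{\widehat Q[\mathbf S]}{\widehat Q[\mathbf S\setminus C]}=\prod_{\text{intrinsic }\mathbf T:\ C\in\mathbf T\subseteq\mathbf M}\phi_{\mathbf T}=\frac{Q[\mathbf M]}{Q[\mathbf M\setminus C]}.$$

In both cases the ratio sums to one over $c$, and $\widehat Q[\mathbf S\setminus C]$ does not depend on $c$. This proves (iii). Lemma 1(b) shows that $\widehat Q$ is a CBN.

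(b) Let $\mathbf T,\mathbf T'$ collide at $C$, and let $X$ be a private parent of $C$. Let $\mathbf F$ be an intrinsic hull of $\mathbf T\cup\mathbf T'$. It is strictly larger than the union.

*Step 1: simplifying the collision.* Suppose $C$ is a sink of $\mathbf F$. We show that, after enlarging $\mathbf T$ and $\mathbf T'$ inside $\mathbf F$, some $W\notin\mathbf T\cup\mathbf T'$ has a bidirected edge to $\mathbf T$ and a child in $\mathbf T'$.

Enlarge the two sets to a maximal pair of intrinsic subsets of $\mathbf F$ whose union is not $\mathbf F$. Since $\mathbf F$ is connected, some $W\in\mathbf F$ outside the union has a bidirected edge to it, say to $\mathbf T$.

Reduce $\mathbf F$ toward $\mathbf T$. The last deletion removes a sink $Z$ from an intrinsic set $\mathbf T^+\supsetneq\mathbf T$ and leaves $\mathbf T$ as a c-component. By maximality, $\mathbf T^+\cup\mathbf T'=\mathbf F$, so $W\in\mathbf T^+$. As $W$ has a bidirected edge to $\mathbf T$ and lies outside it, $W=Z$. Thus $W$ has no child in $\mathbf T^+$. It has a child in $\mathbf F$, because the sinks of $\mathbf F$ lie in the original union. That child is in $\mathbf T'$.

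Whether or not this step was needed, neither set contains the other. If the step was skipped, this is because their union is not intrinsic. If it was performed, the larger set together with $W$ would otherwise be a proper hull of an intrinsic set. Also, $C$ is a sink of $\mathbf S=\mathbf T\cup\mathbf T'$.

*Step 2: a nested Markov distribution.* Give every variable $V$ values $(v_1,v_2)\in\{\pm1\}^2$, and put

$$\chi=c_1\prod_{V\in\mathbf T\setminus C}v_1,\qquad\chi'=x_1c_1\prod_{V\in\mathbf T'\setminus C}v_2.$$

Fix $0<\varepsilon<4^{-|\mathbf V|}/8$ and let $\lambda=1-\varepsilon$.

If $C$ is not a sink of $\mathbf F$, apply Lemma A.3 with uniform $u$ and the pairs

$$(\mathbf T,\ \lambda\chi),\qquad(\mathbf T',\ \lambda\chi'),\qquad(\mathbf F,\ \lambda^2\chi\chi').$$

The third pair is allowed because $\chi\chi'$ has zero mean in every variable of $\mathbf S\setminus C$, and this set contains all sinks of $\mathbf F$. We obtain

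$$P=(1+\lambda\chi)(1+\lambda\chi')\prod_Vu_V>0.$$

If $C$ is a sink of $\mathbf F$, let $I$ be the indicator of one value of $W$. Choose a positive $u_W$ giving that value probability $\varepsilon$, and let the other $u_V$ be uniform. Use the pairs

$$(\mathbf T,\ \lambda^2\chi),\qquad(\mathbf T',\ \lambda I\chi'),\qquad(\mathbf T\cup\{W\},\ \lambda(\varepsilon-I)\chi).$$

We obtain

$$P=\big(1+\lambda I\chi'+\lambda(1-I)\chi\big)\prod_Vu_V>0.$$

In both cases $P$ is nested Markov. Its identified c-factors satisfy $Q[\mathbf T]\le2\varepsilon$ where $\chi=-1$, and $Q[\mathbf T']\le2\varepsilon$ where $\chi'=-1$. In the second case, the latter bound is for $I=1$.

*Step 3: no extension exists.* Suppose a nonnegative system has $Q[\mathbf V]=P$. By Lemma A.2(a), it has the c-factors $Q[\mathbf T]$ and $Q[\mathbf T']$ just described. Fix the variables outside $\mathbf S$, with $I=1$ in the second case.

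By Lemma A.2(b), the distribution $Q[\mathbf S]$ gives each of the events $\chi=-1$ and $\chi'=-1$ probability at most $2\varepsilon\,4^{|\mathbf S|}<1/4$. So $\chi\chi'=1$ with probability above $1/2$, for either sign of $x_1$.

Now $\chi\chi'=x_1\psi$, where $\psi$ is a function of $\mathbf S\setminus C$. The law of $\psi$ is determined by $Q[\mathbf S\setminus C]$, which does not depend on $x$ by (i). Hence $\psi=1$ and $\psi=-1$ both have probability above $1/2$, a contradiction. □

## B Frequently Asked Questions

**Q1. Does Thm. 1 contradict the completeness of the do-calculus, or of the nested Markov constraints?**

**Answer.** No. Completeness for identification [18] assumes that the data come from a model of the diagram, and asks which effects they determine. The result of [7] concerns equalities. Our question is whether any collection of interventional distributions obeying the rules can accompany the data at all.

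**Q2. How can a calculus of equalities produce inequalities?**

**Answer.** The unidentified c-factors are unknowns that must be nonnegative. Eliminating them leaves inequalities on the identified ones. The constraints become nonlinear in the unknowns when the diagram makes two unidentified sets independent, as with $\{A,B\}$ and $\{A',B'\}$ in $\mathcal G_9$.

**Q3. Does Cor. 1 mean that counterfactual assumptions add nothing?**

**Answer.** No. On a given diagram they can add constraints, as Example 2 shows for the instrumental inequality. The corollary encodes such constraints in a different diagram with larger domains. It shows that the observational consequences of $\mathcal L_2$ are no simpler in kind than those of the models above it.
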